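# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF SSM FOR MINIMIZING A QUADRATIC OVER A SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Park [Math. Comp., 74 (2005), 1413–1423] studied the sequential subspace method (SSM) for minimizing a quadratic over a sphere. They proved that the iterates converge to the set of global minimizers if every subspace contains (i) the current iterate, (ii) the gradient of the cost at that iterate, and (iii) an eigenvector for the least eigenvalue of the Hessian. We derive their theorem, degenerate problems included, from one elementary inequality. The proof uses no stationary points, multipliers, optimality conditions, or case distinctions. Under the same hypotheses, the inequality bounds the error in the cost by $O(1/k)$ after $k$ steps. For nondegenerate problems it gives an explicit linear rate from the first step.

*Mathematics Subject Classification.* 90C20, 90C26, 65K05.

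*Key words and phrases.* Sequential subspace method, trust region subproblem, hidden convexity, global convergence.

## 1. Introduction

Given a real symmetric $n\times n$ matrix $A$ and a vector $b\in\mathbb R^n$, we are concerned with the problem

$$\text{minimize } f(x)=\tfrac12x^{\mathsf T}Ax-b^{\mathsf T}x\quad\text{subject to } \|x\|=1, \tag{1}$$

where the norm is Euclidean. Hager's sequential subspace method (SSM) [7] starts from a unit vector $x_0$. At step $k$ it selects a subspace $\mathcal S_k\subset\mathbb R^n$ and takes for $x_{k+1}$ any solution of

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal S_k,\quad \|x\|=1. \tag{2}$$

Throughout, a solution means a global minimizer. Hager and Park [8, Theorem 1] proved that SSM converges globally when each $\mathcal S_k$ contains

(i) the iterate $x_k$,

(ii) the gradient $Ax_k-b$,

(iii) an eigenvector $\phi_1$ for the least eigenvalue of $A$.

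Convergence here means that the iterates approach the solution set of (1), or equivalently that every accumulation point is a solution. This is what is proved in [8, Section 2] and used in [8, Section 3]. If there are several solutions, the iterates need not have a limit (see Section 4).

The proof in [8] consists of three lemmas and two arguments by contradiction. The first argument shows that an accumulation point is stationary, using a uniform Taylor estimate along curves on the sphere. The second rules out stationary points that are not solutions. It uses Sorensen's criterion for global optimality [13] and two different perturbations, according to whether the point is orthogonal to $\phi_1$, and then transfers these perturbations from the accumulation point to the iterates. SSM has since been extended to Stiefel manifolds by Holtz et al. [10] and by Chen, Cheng, and Holtz [3]. Their results also go through optimality conditions: they give convergence to critical points whose multiplier satisfies an eigenvalue bound, which on the sphere is Sorensen's criterion.

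We instead compare $x_{k+1}$ directly with a solution $x^*$. Take a point on the segment from $x_k$ to $x^*$, project it onto $\mathcal S_k$, and slide it along $\phi_1$ until it reaches the sphere. This one trial point gives an inequality between consecutive errors, valid whether or not $x_k$ is stationary. Global convergence follows at once (Section 2), and so does linear convergence for nondegenerate problems (Section 3).

The ingredients are known. The observation that a shift by the least eigenvalue turns the trust region subproblem into a convex problem goes back at least to Flippo and Jansen [4]. It also appears in Fortin and Wolkowicz [5], and a related relaxation on Stiefel manifolds is studied in [3]. Ho-Nguyen and Kılınç-Karzan [9] and Wang and Xia [14] apply accelerated gradient methods to the convex problem, and [9] uses the slide along $\phi_1$ to show that the reformulation is exact. Our recursion for the error, and the way rates are extracted from it, are familiar from the Frank–Wolfe method [6, 11] and from Nesterov's analysis of gradient methods [12]. The contribution of this note is to observe that (i)–(iii) make this convex argument available inside every SSM subproblem. We have not found this proof in the literature, and none of the cited results is assumed in it.

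For other approaches to the trust region subproblem with global guarantees, see Beck and Vaisbourd [1] on suitably initialized projected and conditional gradient methods, and Carmon and Duchi [2] on Krylov subspace methods.

## 2. Convergence

Let $\lambda_1$ and $\lambda_n$ be the least and greatest eigenvalues of $A$. Fix a solution $x^*$ of (1), which exists because the sphere is compact, and put

$$L=\lambda_n-\lambda_1,\qquad e_k=f(x_k)-f(x^*)\ge0.$$

**Lemma 1.** *If $\mathcal S_k$ contains the vectors* (i)–(iii)*, then for every $t\in[0,1]$,*

$$e_{k+1}\le(1-t)e_k+\frac L2\,t^2\|x^*-x_k\|^2. \tag{3}$$

*Proof.* Replacing $A$ by $A-\lambda_1I$ changes $f$ by a constant on the sphere, and changes the gradient at $x_k$ by a multiple of $x_k$. Neither the hypothesis nor the conclusion is affected. We may therefore assume that $A\phi_1=0$ and that the eigenvalues of $A$ lie in $[0,L]$.

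Let $g=Ax_k-b$ and $d=x^*-x_k$, and let $P$ be the orthogonal projection onto $\mathcal S_k$. By (i) and (ii), $Px_k=x_k$ and $Pg=g$. The point

$$z=x_k+tPd=P\big((1-t)x_k+tx^*\big)$$

lies in $\mathcal S_k$ and has norm at most 1. Choose the sign of $\phi_1$ so that $b^{\mathsf T}\phi_1\ge0$, and then choose $s\ge0$ so that $\|z+s\phi_1\|=1$. By (iii), $z+s\phi_1$ is feasible in (2). Hence

$$f(x_{k+1})\le f(z+s\phi_1)=f(z)-s\,b^{\mathsf T}\phi_1\le f(z). \tag{4}$$

Since $g^{\mathsf T}Pd=g^{\mathsf T}d$ and $\|Pd\|\le\|d\|$,

$$f(z)=f(x_k)+t\,g^{\mathsf T}Pd+\frac{t^2}2(Pd)^{\mathsf T}A(Pd)\le f(x_k)+t\,g^{\mathsf T}d+\frac L2t^2\|d\|^2. \tag{5}$$

Finally, expanding $f(x^*)=f(x_k+d)$ gives

$$g^{\mathsf T}d=-e_k-\tfrac12d^{\mathsf T}Ad\le-e_k. \tag{6}$$

Together, (4)–(6) yield (3). □

**Theorem 1** (Hager and Park). *Suppose that every $\mathcal S_k$ contains the vectors* (i)–(iii)*. Then $f(x_k)$ decreases to the minimum value in* (1)*, every accumulation point of $\{x_k\}$ is a solution of* (1)*, and the distance from $x_k$ to the solution set tends to zero. In particular, if the solution is unique, then $x_k$ converges to it.*

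*Proof.* Since $\|x^*-x_k\|\le2$, Lemma 1 gives

$$e_{k+1}\le(1-t)e_k+2Lt^2,\qquad 0\le t\le1. \tag{7}$$

The choice $t=0$ shows that $e_k$ decreases to a limit $e\ge0$. Letting $k\to\infty$ in (7), we get $e\le2Lt$ for all $t\in(0,1]$, so $e=0$. By continuity of $f$, every accumulation point is a solution. By compactness of the sphere, no subsequence can stay a fixed positive distance from the solution set. □

This completes the proof of global convergence. The remaining results are by-products.

**Corollary 1.** *Under the hypotheses of Theorem* 1*, $e_k\le 8L/(k+3)$ for all $k\ge1$.*

*Proof.* Taking $t=1$ in (7) gives $e_1\le2L$. If $e_k\le8L/m$ with $m=k+3$, then $t=2/m$ gives

$$e_{k+1}\le\frac{8L(m-1)}{m^2}\le\frac{8L}{m+1}.\qquad\square$$

**Remark.** The implementation in [7] uses only an estimate of $\phi_1$, and the proof adapts to inexact eigenvectors. Suppose that each $\mathcal S_k$ contains (i), (ii), and a unit vector $v_k$ with $v_k^{\mathsf T}Av_k=\lambda_1+\delta_k$. In the proof of Lemma 1, shift $A$ by $\lambda_1+\delta_k$ instead of $\lambda_1$. Then $v_k^{\mathsf T}Av_k=0$, and the eigenvalues lie in $[-\delta_k,L]$. The function $s\mapsto f(z+sv_k)$ is affine, so a suitable sign of $v_k$ again gives $f(x_{k+1})\le f(z)$. Inequality (5) is unchanged, and (6) becomes $g^{\mathsf T}d\le-e_k+2\delta_k$. Thus

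$$e_{k+1}\le(1-t)e_k+2t\delta_k+2Lt^2,\qquad 0\le t\le 1.$$

Passing to the limit as in Theorem 1, along a subsequence on which $\delta_k$ tends to its lower limit, we obtain $\lim e_k\le2\liminf\delta_k$. The conclusions of Theorem 1 therefore hold whenever $\liminf\delta_k=0$.

## 3. Linear convergence

Let $\nu$ be the Lagrange multiplier at $x^*$, so that $(A+\nu I)x^*=b$. As in [8], the problem is called nondegenerate if $\lambda_1+\nu>0$. In this case define

$$\|x\|_A^2=x^{\mathsf T}(A+\nu I)x,\qquad \kappa=\frac{\lambda_n+\nu}{\lambda_1+\nu}\ge1.$$

In [8, Theorem 2], a linear rate is obtained for large $k$ from a further descent lemma, with a factor that depends on a bound for a Taylor remainder. Lemma 1 gives a rate that holds for all $k$ and depends only on $\kappa$.

**Theorem 2.** *Suppose that every $\mathcal S_k$ contains the vectors* (i)–(iii) *and that $\lambda_1+\nu>0$. Then $x^*$ is the only solution of* (1)*, and for every $k\ge0$,*

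$$\|x_{k+1}-x^*\|_A\le\Big(1-\frac1{4\kappa}\Big)^{1/2}\|x_k-x^*\|_A.$$

*Proof.* The quadratic $f(x)+\frac\nu2(\|x\|^2-1)$ agrees with $f$ on the sphere, has Hessian $A+\nu I$, and has zero gradient at $x^*$. Therefore

$$f(x)-f(x^*)=\tfrac12\|x-x^*\|_A^2\ge\frac{\lambda_1+\nu}2\|x-x^*\|^2\quad\text{whenever }\|x\|=1. \tag{8}$$

This proves uniqueness. Since $L\le\lambda_n+\nu$, it also gives $\frac L2\|x^*-x_k\|^2\le\kappa e_k$. By (3),

$$e_{k+1}\le(1-t+\kappa t^2)e_k.$$

Take $t=1/(2\kappa)$ and apply the equality in (8) to $x_k$ and $x_{k+1}$. □

## 4. Illustration

A problem in the plane shows why stationary points need no separate treatment, and why Theorem 1 refers to the solution set. Write $x=(u,v)$, and take $A=\operatorname{diag}(0,2)$ and $b=(0,1)$. Then $f(x)=v^2-v$ and $\phi_1=(1,0)$. There are two solutions, $x^\pm=(\pm\sqrt3/2,\,1/2)$, with cost $-1/4$.

The point $x_0=(0,1)$ has cost $0$. It is stationary, since the gradient there equals $x_0$. If the subspaces were spanned by (i) and (ii) alone, SSM would stay at $x_0$. When $\phi_1$ is included, $\mathcal S_0=\mathbb R^2$, and the trial point of Lemma 1 has $v=1-t/2$ and cost $-t/2+t^2/4$. Its distance from $x_0$ is $\sqrt t$. Thus a decrease that is of second order in the distance from $x_0$ is of first order in $t$, and inequality (3) detects it.

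Finally, $\phi_1$ together with either of $x^\pm$ spans $\mathbb R^2$, so both $x^+$ and $x^-$ solve every subproblem. The sequence $x_0,x^+,x^-,x^+,\dots$ is therefore a valid run of SSM satisfying (i)–(iii), and it has no limit. Under these hypotheses alone, convergence to the solution set cannot be strengthened to convergence to a single point.
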